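# A Doubly Logarithmic Law for Polyhedral Control Lyapunov Certificates at Stabilizable Optimal Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many regions a convex piecewise affine control Lyapunov function (CLF) needs before the vertex conditions of Villanueva, Oravec, Paulen, and Houska certify the optimal ergodic performance to accuracy $\varepsilon$. These conditions treat the nonlinearity on a region of diameter $h$ as a disturbance of size $\gamma h^\alpha$. We consider $\gamma>0$, $\alpha>1$, $n\ge2$ states, and an optimal steady state with linear storage and detectable cost. If the worst-case disturbance is non-degenerate and a strict convex CLF with a continuous, linearly stabilizing feedback exists, the answer is $\Theta(\log\log(1/\varepsilon))$. Outside a borderline case, it is $m\log_\alpha\log(1/\varepsilon)+O(1)$, where $m$ is the least number of facets of a contractive polytope of the linearization. Controllable linearizations have $m=n+1$, and the undisturbed Van der Pol benchmark has $m=12$. For tracking costs, a non-stabilizable linearization forces at least order $\log(1/\varepsilon)$ vertices.

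*Keywords:* Non-Linear Control Systems, Control Lyapunov Functions, Robust Control, Polyhedral Computing, Controller Complexity

## 1. Introduction

Polyhedral CLFs are attractive because finitely many vertex inequalities yield both a guarantee and an explicit feedback law (Gutman and Cwikel, 1986; Blanchini and Miani, 2015). Configuration-constrained templates fix the size of such a description in advance (Villanueva et al., 2024), and Houska et al. (2026) use them to design CLFs for linear systems. Villanueva et al. (2025) extend this design to uncertain nonlinear systems. Their vertex conditions absorb the nonlinearity into an error box whose size depends on the adjacent regions, and they certify a bound $d$, the drift, on the worst-case average cost. The template is left to the user. This raises the question of how much accuracy an additional region can buy.

Assigning one error bound to each region is also the basis of hybridization (Asarin et al., 2007) and of recent abstraction methods (Calbert et al., 2024). A different approach is taken by Giesl and Hafstein (2014), whose linear programs verify piecewise affine Lyapunov functions of autonomous systems all the way to a known equilibrium. Grüne et al. (2025) study the representation of practical CLFs by piecewise affine functions and neural networks.

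The closest complexity results come from quantized control. Elia and Mitter (2001) show that the coarsest quantizer that quadratically stabilizes a single-input linear system is logarithmic, which corresponds to order $\log(1/\varepsilon)$ levels for a target of size $\varepsilon$. Fagnani and Zampieri (2004) trade the number of cells against transient performance. Size limits have also been studied for finite abstractions (Delimpaltadakis and Gleizer, 2025) and for piecewise linear approximation (Duguet et al., 2026). Uniform approximation of a strongly convex quadratic function on a ball in $\mathbb R^n$ takes order $\varepsilon^{-n/2}$ pieces. To our knowledge, neither upper nor lower bounds have been given for the vertex conditions above.

### Contributions

We consider $n\ge2$ states, error bounds of order $\alpha>1$, and an optimal steady state with linear storage and detectable cost (Assumptions 1 and 2). For upper bounds, we also assume a strict convex CLF with a continuous, linearly stabilizing feedback, and a non-degenerate worst-case disturbance (Assumption 3).

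Under these assumptions, the least number of regions that certifies accuracy $\varepsilon$ lies between
$$
\underline m\,\log_\alpha\log(1/\varepsilon)-C\qquad\text{and}\qquad \overline m\,\log_\alpha\log(1/\varepsilon)+C .
$$
The integers $\underline m\le\overline m$ count facets of almost invariant and of contractive polytopes of the linearization. They coincide except in a borderline case, where we do not determine the constant. If both equal $m$ and $\alpha=2$, the number of correct digits in the best certified drift is of order $2^{\mathsf r/m}$ for $\mathsf r$ regions.

For tracking costs, we prove two complements. Without a stabilizable linearization, order $\log(1/\varepsilon)$ vertices are necessary. If the cost is positive definite, the lower bound with constant $n+1$ holds for every continuous feedback analyzed with such regionwise error bounds, whether or not a convex CLF is used.

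These results concern the cost of certification with one error bound per region. They do not bound the size of arbitrary polyhedral CLFs (Remark 2).

### Outline

Section 2 states the assumptions and defines certificates. Section 3 proves the upper bound (Theorem 1), the lower bound (Theorem 2), and the two complements (Theorems 3 and 4). Section 4 evaluates the constant for a Van der Pol oscillator, and Section 5 lists what remains open.

### Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $t_+=\max\{t,0\}$. We write
$$
\ell(\varepsilon)=\log_\alpha\log(1/\varepsilon).
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend neither on $\varepsilon$ nor on the certificate. All statements involving $\varepsilon$ are for sufficiently small $\varepsilon>0$, with a threshold that depends only on the problem data.

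## 2. Optimal Control and Vertex Certificates

### 2.1 Nonlinear System Model

Consider the system
$$
x_{k+1}=f(x_k,u_k)+w_k
$$
with stage cost $L\ge0$ and compact convex state, control, and disturbance sets $\mathbb X\subset\mathbb R^n$, $\mathbb U$, and $\mathbb W$, where $n\ge2$. The functions $f$ and $L$ are Lipschitz continuous on $\mathbb X\times\mathbb U$. We use the nonlinearity bounds of Villanueva et al. (2025), restricted to superlinear order.

**Assumption 1.** There are $\gamma>0$, $\sigma\ge0$, and $1<\alpha\le\beta$ with the following property. If $q_0,\dots,q_n\in\mathbb X\times\mathbb U$ have diameter $h$ and $q=\sum_i\theta_iq_i$ is a convex combination, then
$$
\Big\|f(q)-\sum_i\theta_if(q_i)\Big\|_\infty\le\gamma h^\alpha,\qquad L(q)-\sum_i\theta_iL(q_i)\le\sigma h^\beta .
$$

For twice continuously differentiable data, one can take $\alpha=\beta=2$.

We place the steady state at the origin, so that $f(0,0)=0$ and $0\in\mathbb W$. A steady state under a nonzero constant disturbance takes this form after a translation. We require that $0\in\operatorname{int}\mathbb U$ and that $f$ and $L$ are differentiable at the origin. The Jacobians of $f$ there are $A$ and $B$, and $d_0=L(0,0)$. The controller must operate on a given compact set $\mathbb X_0$ with $\rho_0\mathbb B\subseteq\mathbb X_0\subseteq\mathbb X$ for some $\rho_0>0$.

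Assumption 1 gives $\|f(q)-2f(q/2)\|_\infty\le2\gamma|q|^\alpha$. Applying this to $2^{-k}q$, multiplying by $2^k$, and summing yields a constant $\gamma_1$ such that
$$
|f(x,u)-Ax-Bu|\le\gamma_1|(x,u)|^\alpha\quad\text{on }\mathbb X\times\mathbb U. \tag{1}
$$

### 2.2 Optimal Steady States

For $p\in\mathbb R^n$, define the rotated cost of Diehl et al. (2011),
$$
\tilde L(x,u)=L(x,u)-d_0+p^\top(f(x,u)-x).
$$

**Assumption 2.** There is a $p$ with $\tilde L\ge0$ on $\mathbb X\times\mathbb U$. Moreover, there are $k_0\ge0$, $c_0>0$, and $\nu\in(0,1]$ such that all undisturbed trajectories in $\mathbb X\times\mathbb U$ satisfy
$$
|(x_0,u_0)|\le c_0\Big(\sum_{k=0}^{k_0}\tilde L(x_k,u_k)\Big)^{\nu}.
$$

We call $L$ a *tracking cost* if $p=0$, and *positive definite* if also $k_0=0$. Summing $\tilde L\ge0$ along a trajectory shows that no feasible controller has a worst-case average cost below $d_0$. The next assumption is used only for upper bounds. It states that a convex function, not necessarily polyhedral, certifies $d_0$.

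**Assumption 3.** There are a compact convex set $D_0\subseteq\mathbb X$ with $\mathbb X_0\subset\operatorname{int}D_0$, a convex function $M_0:\mathbb R^n\to\mathbb R$, and a continuous feedback $\mu_0:D_0\to\mathbb U$ such that:

1. For all $(x,w)\in D_0\times\mathbb W$, the point $x^+=f(x,\mu_0(x))+w$ lies in $\operatorname{int}D_0$. Unless $(x,w)=(0,0)$,
$$
M_0(x)+d_0>L(x,\mu_0(x))+M_0(x^+).
$$
2. $M_0$ and $\mu_0$ are differentiable at $0$, with $\nabla M_0(0)=p$ and $\mu_0(0)=0$. The Jacobian $K$ of $\mu_0$ at $0$ makes $A+BK$ Schur stable.
3. There is $c_{\mathbb W}>0$ with $p^\top w\le-c_{\mathbb W}|w|$ for all $w\in\mathbb W$.

The last item holds if $\mathbb W=\{0\}$. It also holds if $\mathbb W$ is a polytope on which $0$ is the only maximizer of $p^\top w$. Economic problems with a fixed disturbance set are therefore included.

**Remark 1.** Suppose that Assumption 2 and item 3 hold, $(A,B)$ is stabilizable, and $f,L$ are $C^2$ near the origin. Choose a stabilizing $K$. Since $\tilde L(x,Kx)=O(|x|^2)$, a positive definite quadratic form $Q$ satisfies
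$$
Q(x)-\tilde L(x,Kx)-Q(f(x,Kx))\ge|x|^2
$$
near $0$. For $M_0(x)=p^\top x+Q(x)$ and $\mu_0(x)=Kx$, the slack in item 1 is at least $|x|^2+c_{\mathbb W}|w|-C(|x|+|w|)|w|$. Thus Assumption 3 holds, with $D_0$ a sublevel set of $Q$, whenever $\mathbb X_0$ and $\mathbb W$ are small enough.

### 2.3 Configuration-Constrained Certificates

A *template* is a family of polyhedra $\mathcal P(z)=\{y\in\mathbb R^{n+1}\mid Gy\le z\}$ with a reference parameter $\bar z$. Here, $\mathcal P(\bar z)$ is the epigraph of a convex function with bounded domain, each row of $G$ defines a facet, and each vertex lies on exactly $n+1$ facets.

The equations that are active at the $i$-th vertex determine a point that depends linearly on $z$. The configuration constraint $Ez\le0$ requires all $\mathsf v$ of these points to lie in $\mathcal P(z)$. They are then its vertices, possibly with repetitions; see Villanueva et al. (2024, Sect. 3) and Villanueva et al. (2025, Sect. 3.1).

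Let $M_z$ be the function with epigraph $\mathcal P(z)$, and let $v_i$ be the state components of the vertices. The *regions* are the projections of the $\mathsf r$ non-vertical facets. Given inputs $u_i\in\mathbb U$, put $q_i=(v_i,u_i)$ and
$$
h_i=\operatorname{diam}\{q_j\mid i\text{ and }j\text{ lie on a common facet of the template}\}.
$$
For a region $R$, let $h_R$ be the diameter of the points $q_j$ belonging to its vertices. Then $h_R\le h_i$ for each vertex $i$ of $R$.

**Definition 1.** A *certificate with drift $d$* consists of a template, a parameter $z$ with $Ez\le0$ and $\mathbb X_0\subseteq\operatorname{dom}M_z\subseteq\mathbb X$, and inputs $u_i\in\mathbb U$ such that
$$
M_z(v_i)+d\ \ge\ L(q_i)+\sigma h_i^\beta+M_z(f(q_i)+w+e) \tag{2}
$$
for all $i$, all $w\in\mathbb W$, and all $\|e\|_\infty\le\gamma h_i^\alpha$.

Theorem 1 of Villanueva et al. (2025) states that, under Assumption 1, a certificate satisfies
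$$
M_z(x)+d\ge\min_{u\in\mathbb U}\max_{w\in\mathbb W}\ L(x,u)+M_z(f(x,u)+w)\qquad\text{on }\operatorname{dom}M_z. \tag{3}
$$
Their design program (13) measures distances from $q_i$ only, which gives a number between $h_i/2$ and $h_i$. Our upper bound applies to that program directly. Our lower bounds apply to it whenever Assumption 1 holds with $\gamma/2^\alpha$ and $\sigma/2^\beta$.

### 2.4 Contractive Polytopes

**Definition 2.** For $\lambda>0$, let $m(\lambda)\in\mathbb N\cup\{\infty\}$ be the least number of facets of a full-dimensional polytope $P\subset\mathbb R^n$ such that
$$
AP\subseteq\lambda P+o+\operatorname{im}B\qquad\text{for some }o\in\mathbb R^n. \tag{4}
$$
Set $\underline m=\sup_{\lambda>1}m(\lambda)$ and $\overline m=\inf_{\lambda<1}m(\lambda)$.

**Lemma 1.** The function $m$ is non-increasing, and the following statements hold.

1. If $(A,B)$ is stabilizable, then $n+1\le\underline m\le\overline m<\infty$. Some polytope $P$ with $\overline m$ facets satisfies $0\in\operatorname{int}P$ and $AP\subseteq\lambda_0P+\operatorname{im}B$ with $\lambda_0<1$.
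2. If $(A,B)$ is controllable, then $\underline m=\overline m=n+1$.
3. The pair $(tA,B)$ has $\underline m=\overline m$ for all but countably many $t>0$.

**Proof.** Let (4) hold and let $\lambda_0>\lambda$. Shrink $P$ by the factor $\lambda/\lambda_0$ about an interior point to obtain $P'\subset\operatorname{int}P$. Then $AP\subseteq\lambda_0P'+o'+\operatorname{im}B$ for some $o'$, which proves monotonicity. Kakutani's theorem, applied to
$$
x\mapsto\{y\in P'\mid Ax\in\lambda_0y+o'+\operatorname{im}B\},
$$
gives a fixed point $x^\circ\in P'$. Hence $A(P-x^\circ)\subseteq\lambda_0(P-x^\circ)+\operatorname{im}B$.

A stabilizable pair has a contractive ellipsoid, and a sufficiently close polytope is contractive as well. Since every full-dimensional polytope has at least $n+1$ facets, item 1 follows.

For item 2, assign distinct closed-loop eigenvalues in $(0,1/2]$. In eigenvector coordinates, the simplex $\{x\ge0\mid\sum_jx_j\le1\}$ satisfies (4) with $\lambda=1/2$. For item 3, replacing $A$ by $tA$ replaces $m(\lambda)$ by $m(\lambda/t)$, and a monotone function has at most countably many jumps. $\diamond$

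## 3. Complexity of Configuration-Constrained Certificates

At distance $r$ from its tip, a conical CLF decreases by an amount of order $r$. It can therefore absorb the error of a region of diameter $r^{1/\alpha}$. This suggests nested shells with radii $r_{k+1}\approx r_k^\alpha$, like the errors of Newton's method. We first construct such certificates and then prove lower bounds for arbitrary templates.

### 3.1 Construction of Small Certificates

For a function $N$, define
$$
S_N(x,u,w)=N(x)-\tilde L(x,u)-p^\top w-N(f(x,u)+w).
$$
This is the slack in the dissipation inequality for $M(x)=N(x)+p^\top x$ with drift $d_0$. Let $P$ and $\lambda_0$ be as in Lemma 1, and let $\Psi$ be the gauge function of $P$.

**Lemma 2.** Let Assumptions 1–3 hold. There are a convex function $N_1:\mathbb R^n\to\mathbb R$, a continuous feedback $\mu:D_0\to\mathbb U$, and $a,r>0$ such that $N_1\ge a\Psi$, with equality on $rP$, and
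$$
|\mu(x)|\le C|x|,\qquad f(x,\mu(x))+w\in\operatorname{int}D_0,\qquad S_{N_1}(x,\mu(x),w)\ge c(|x|+|w|)
$$
for all $(x,w)\in D_0\times\mathbb W$.

**Proof.** *Step 1: adding a cone.* After increasing $\lambda_0<1$ if necessary, choose a norm with $\|(A+BK)x\|_*\le\lambda_0\|x\|_*$. Put
$$
N_0(x)=M_0(x)-M_0(0)-p^\top x+\eta\|x\|_* .
$$
Then $N_0\ge\eta\|\cdot\|_*$ and $N_0(x)=\eta\|x\|_*+o(|x|)$. Subgradients of $M_0$ converge to $p$ at the origin. Hence there is $\delta_1>0$ such that $N_0$ is $c_{\mathbb W}/2$-Lipschitz on $3\delta_1\mathbb B$ for all small $\eta$.

Any function $N$ with this Lipschitz constant on $2\delta_1\mathbb B$ satisfies
$$
S_N(x,u,w)\ge S_N(x,u,0)+\tfrac12c_{\mathbb W}|w|\qquad\text{if }|f(x,u)|,|w|\le\delta_1. \tag{5}
$$
We also have $\|f(x,\mu_0(x))\|_*\le\|x\|_*$ for small $x$. Thus $S_{N_0}(x,\mu_0(x),w)>0$ on a punctured neighborhood of $(0,0)$ in $D_0\times\mathbb W$ that does not depend on $\eta$. By compactness, we can fix $\eta>0$ so that this inequality holds for all $(x,w)\ne(0,0)$.

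*Step 2: replacing the tip.* Choose $a>0$ with $a\Psi\le\eta\|\cdot\|_*$. For $rP\subseteq\delta_1\mathbb B$, define
$$
N_1(x)=\min_{y\in rP}\ a\Psi(y)+N_0(x-y).
$$
This function is convex and $c_{\mathbb W}/2$-Lipschitz on $2\delta_1\mathbb B$. Subadditivity of $\Psi$ and the choices $y=0$ and $y=x$ give $a\Psi\le N_1\le N_0$, with $N_1=a\Psi$ on $rP$. Moreover, $N_1\to N_0$ locally uniformly as $r\to0$.

Fix $\lambda_0<\lambda_1<\lambda_2<1$. Let $x$ be small and let $y$ attain the minimum. Then $|y|+|x-y|\le C|x|$, because $a\Psi(y)+\eta\|x-y\|_*\le N_0(x)$. Interpolating inputs for the vertices of $P$ gives $u_y$ with
$$
|u_y|\le C|y|,\qquad \Psi(Ay+Bu_y)\le\lambda_0\Psi(y).
$$
For $u=u_y+K(x-y)$, we obtain
$$
N_1(Ax+Bu)\le a\Psi(Ay+Bu_y)+N_0((A+BK)(x-y))\le\lambda_1N_1(x).
$$
Consequently, there are $C_1,\delta_2>0$, independent of $r$, such that the convex sets
$$
\mathcal U(x)=\{u\mid |u|<C_1|x|,\ N_1(Ax+Bu)<\lambda_2N_1(x)\}
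$$
are nonempty for $0<|x|\le\delta_2$. We may also arrange that $\delta_2\mathbb B\subset D_0$ and that, for these $x$,
$$
|\mu_0(x)|<C_1|x|,\qquad N_0(Ax+B\mu_0(x))\le\lambda_1N_0(x).
$$

The function $\tilde L$ has an interior minimum at the origin, so $\tilde L(q)=o(|q|)$. Decrease $\delta_2$, uniformly for all small $r$, so that each $u\in\mathcal U(x)$ has the following properties:

- $u\in\mathbb U$, $|f(x,u)|\le\delta_1$, and $f(x,u)+\mathbb W\subset\operatorname{int}D_0$. This is possible because $\mathbb W\subset\operatorname{int}D_0$.
- $S_{N_1}(x,u,0)\ge(1-\lambda_2)a\Psi(x)-o(|x|)\ge c|x|$, by (1).
- $S_{N_1}(x,u,w)\ge c$ for $w\in\mathbb W$ with $|w|\ge\delta_1$. This follows from $S_{N_0}(0,0,w)>0$ and compactness.

Together with (5), these properties give $S_{N_1}(x,u,w)\ge c(|x|+|w|)$.

*Step 3: patching the feedback.* Fix $r$ so small that $\mu_0(x)\in\mathcal U(x)$ for $\delta_2/2\le|x|\le\delta_2$, and $S_{N_1}(x,\mu_0(x),w)>0$ for $|x|\ge\delta_2$. Both conditions follow from uniform convergence.

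An element of $\mathcal U(x)$ belongs to $\mathcal U(x')$ for all nearby $x'$. A partition of unity, as in Artstein (1983), thus gives a continuous selection of $\mathcal U$. Blend this selection with $\mu_0$ on $\delta_2/2\le|x|\le\delta_2$, use $\mu_0$ outside, and set $\mu(0)=0$. The claims hold for $|x|\le\delta_2$ by Step 2 and continuity, and elsewhere by compactness. $\diamond$

**Theorem 1.** Let Assumptions 1–3 hold. There is a certificate with drift $d_0+\varepsilon$ such that
$$
\mathsf r\le\overline m\,\ell(\varepsilon)+C\qquad\text{and}\qquad\mathsf v\le C\ell(\varepsilon).
$$

**Proof.** The construction has three parameters, chosen in this order: a factor $\Lambda\ge1$, a mesh width $\Delta>0$, and a number of layers $T$. Only $T$ depends on $\varepsilon$.

*Step 1: the domain.* Fix a compact set $Z\subset\operatorname{int}D_0$ whose interior contains $\mathbb X_0$ and all successors $f(x,\mu(x))+w$ from Lemma 2. There is a polytope $D$ with $Z\subseteq D\subset\operatorname{int}D_0$ whose facets have diameter at most $\Delta$. To obtain it, approximate a strictly convex body in $\operatorname{int}D_0$ whose interior contains $Z$. The facet diameters tend to zero, since the boundary of that body contains no segment.

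*Step 2: the function.* Given $\vartheta>0$, let $N_2$ be the maximum of $a\Psi$ and finitely many supporting affine functions of $N_1$, chosen so that $|N_2(x)-N_1(x)|\le\vartheta|x|$ on $D_0$. This is possible because $N_2=N_1$ on $rP$.

Fix $c_P>0$ with $c_PP\subset(-1,1)^n$, and set
$$
r_1=c_P\Delta,\qquad r_{k+1}=\Lambda r_k^\alpha .
$$
We require $[-\Delta,\Delta]^n\subseteq rP\cap\mathbb X_0$ and $\Lambda^{1/(\alpha-1)}r_1\le1/2$. The radii then decrease, and $r_k\le2^{-\alpha^{k-1}}$. Define
$$
N(x)=N_2(x)+\vartheta'\Big(\sum_{j=1}^n\sum_{k\ge1}(|x_j|-k\Delta)_++\frac1T\sum_{k=1}^T(\Psi(x)-r_k)_+\Big).
$$
Here, $\vartheta'>0$ is independent of $T$ and makes the added term $\vartheta$-Lipschitz on $D_0$. Then $|N(x)-N_1(x)|\le2\vartheta|x|$ on $D_0$. By Lemma 2, we can fix $\vartheta$, independently of $\Lambda$, $\Delta$, and $T$, so that
$$
S_N(x,\mu(x),w)\ge c|x|\qquad\text{on }D_0\times\mathbb W. \tag{6}
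$$
Let $M$ equal $N(x)+p^\top x$ on $D$ and $\infty$ elsewhere, shifted by a constant to be non-negative. Its Lipschitz constant on $D$ is bounded independently of $\Lambda$, $\Delta$, and $T$.

The partition of a sum of convex piecewise affine functions is the common refinement of their partitions. Hence each region of $M$ lies in a box with sides at most $2\Delta$. The set $r_1P$ consists of $T-1$ shells and the core $r_TP$, each divided into $\overline m$ regions by the cones over the facets of $P$. Outside $r_1P$, the partition does not depend on $T$. Therefore
$$
\mathsf r=\overline m\,T+O(1). \tag{7}
$$

*Step 3: the vertex conditions.* Put $u_i=\mu(v_i)$. Uniform continuity of $\mu$ shows that $\bar h=\max_ih_i$ tends to zero with $\Delta$, uniformly in $T$. For small $\Delta$, we thus have $\bar h\le1$, and all points $f(q_i)+w+e$ in (2) lie in $\operatorname{int}Z$. By (6) and $\beta\ge\alpha$, inequality (2) holds strictly with $d=d_0+\varepsilon$ provided that
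$$
C_2h_i^\alpha<|v_i|+\varepsilon, \tag{8}
$$
where $C_2$ is independent of $\Lambda$, $\Delta$, and $T$. There are three kinds of vertices.

- Suppose $\Psi(v_i)=r_{k+1}$ with $1\le k<T$. All neighbors lie in $r_kP$, so $h_i\le Cr_k$ and $h_i^\alpha\le C|v_i|/\Lambda$. A large $\Lambda$ gives (8).
- Suppose $\Psi(v_i)\ge r_1$. Then $|v_i|\ge c\Delta$ and all neighbors are within distance $2\sqrt n\Delta$, so $h_i\le C|v_i|$. Thus $h_i^\alpha\le C\bar h^{\alpha-1}|v_i|$, and a small $\Delta$ gives (8).
- Suppose $v_i=0$. Then $h_i\le Cr_T$, and (8) holds for an integer $T=\ell(\varepsilon)+O(1)$.

*Step 4: the template.* Write the epigraph of $M$ irredundantly as $\mathcal P(z)$. A small generic perturbation of $z$ keeps all facets and makes the polyhedron simple. Each new vertex is close to an old vertex that lies on all of its facets. Give it the input of that old vertex.

New vertices with a common facet come from old vertices with a common facet. Hence the numbers $h_i$ increase by arbitrarily little, and the strict inequalities (2) persist. The perturbed polyhedron serves as its own template.

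There were $O(T)$ old vertices, each lying on a bounded number of facets. Thus $\mathsf v=O(T)$, and (7) completes the proof. $\diamond$

**Remark 2.** The uniform Lipschitz bound shows that these certificates tolerate an additional disturbance in $c\varepsilon\mathbb B$ if the drift is raised to $d_0+2\varepsilon$. Also, by (6), the function $M$ before Step 4 satisfies (3) with $d=d_0$ for every $T$. The layers are needed only to verify its performance through (2).

### 3.2 Lower Bound for Arbitrary Templates

An arbitrary certificate may have large slopes, thin sublevel sets, and coinciding vertices with different inputs. The next lemma separates the vertices and extracts estimates that do not depend on the slopes.

**Lemma 3.** Let Assumptions 1 and 2 hold, and consider a certificate with drift at most $d_0+\varepsilon$. There is a convex piecewise affine function $N$ with $\min N=0$ and $\mathbb X_0\subseteq\operatorname{dom}N\subseteq\mathbb X+\mathbb B$ that has $\mathsf r$ full-dimensional regions and $\mathsf v$ distinct vertices $v_i$, with the following property.

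Define $q_i=(v_i,u_i)$ and $h_R$ using these vertices. There are continuous functions $u,b,\chi$ on $\operatorname{dom}N$, where $\chi$ interpolates the values $|q_i|^\alpha$ on a triangulation of the regions, such that
$$
|x|^\alpha\le\chi(x)\le C(N(x)+\varepsilon)^\nu, \tag{9}
$$
$$
|b(x)-Ax-Bu(x)|\le\gamma_1\chi(x)+\varepsilon, \tag{10}
$$
$$
N(b(x)+e)\le N(x)+2\varepsilon\qquad\text{if }x\in R,\ \ |e|\le\tfrac\gamma2h_R^\alpha,\ \ p^\top e\ge0. \tag{11}
$$

**Proof.** First, let $N(x)=M_z(x)-p^\top x$, shifted to have minimum zero, and let $b_i=f(q_i)$. Inequality (2) with $w=0$ gives
$$
N(v_i)+\varepsilon\ge\tilde L(q_i)+p^\top e+N(b_i+e)\qquad\text{for }|e|\le\gamma h_i^\alpha. \tag{12}
$$
Start at $q_i$ and continue without disturbance, using minimizers in (3). Summation gives $\sum_{k=0}^{k_0}\tilde L(x_k,u_k)\le N(v_i)+(k_0+1)\varepsilon$. Assumption 2 and boundedness of $\mathbb X\times\mathbb U$ therefore yield
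$$
|q_i|^\alpha\le C(N(v_i)+\varepsilon)^\nu .
$$

Next, translate the reference polyhedron so that it contains a ball of some radius $\kappa>0$ about the origin. Replace $z$ by $z'=z+\eta\bar z$, keeping $u_i$ and $b_i$. At each vertex, all inequalities other than its $n+1$ defining ones are now strict. Hence $\mathcal P(z')$ has the same face structure as $\mathcal P(\bar z)$.

The vertices move by $O(\eta)$, and $\mathcal P(z')\supseteq\mathcal P(z)+\eta\kappa\mathbb B$. For small $\eta$, the new diameters satisfy
$$
\tfrac\gamma2(h_R')^\alpha\le\gamma h_R^\alpha+\eta\kappa .
$$
This follows from continuity if $h_R>0$, and from $\alpha>1$ if $h_R=0$. Redefine $N$ using $z'$. For small $\eta$, the estimates above and (1) give (9)–(11) at the vertices.

Finally, triangulate the partition without adding vertices, and interpolate $u_i$, $b_i$, and $|q_i|^\alpha$. Since $N$ is convex and affine on each region, Jensen's inequality extends (9)–(11) to all $x$. $\diamond$

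For the function from Lemma 3, let $v_0$ be a minimizing vertex and let $\Omega_t=\{x\mid N(x)\le t\}$. Convexity implies
$$
\Omega_{t+2\varepsilon}\subseteq v_0+(1+2\sqrt\varepsilon)(\Omega_t-v_0)\qquad\text{for }t\ge\sqrt\varepsilon. \tag{13}
$$
Put $c_1=\max\{1,(8/\gamma)^{1/\alpha}\}$, $s_0=\min\{1,\rho_0\}$, $\nu'=\nu/(3\alpha^2)$, and
$$
F(s)=\frac1s\sum_{R:\ h_R\le c_1s}h_R .
$$
A small value of $F(s)$ means that no region has diameter comparable to $s$ and that the smaller regions are negligible in total.

**Lemma 4.** In the setting of Lemma 3, let $(A,B)$ be stabilizable. There is $\delta>0$, depending only on the problem data, with the following property. If
$$
\varepsilon^{\nu'}\le s\le s_0,\qquad F(s)\le\delta,\qquad F(s^\alpha)\le\delta,
$$
then at least $\underline m$ regions satisfy $s^\alpha<h_R<s$.

**Proof.** Choose $\lambda>1$ with $m(\lambda)=\underline m$. Choose $\delta<1/2$ such that
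$$
\lambda_\delta:=1+2\delta+\gamma_1(2\delta)^\alpha\le(1-\delta)\lambda .
$$
The inradius of $\Omega_t$ is concave in $t$, and hence continuous for $t>0$. By (9), it is at most $C\varepsilon^{\nu/(2\alpha)}$ at $t=\sqrt\varepsilon$. For large $t$, it is at least $\rho_0$. We can therefore choose $t\ge\sqrt\varepsilon$ at which it equals $\rho=s^\alpha$.

*Step 1: almost invariance.* Let a region $R$ meet $\Omega_t$. By (11), $\Omega_{t+2\varepsilon}$ contains a half-ball of radius $\gamma h_R^\alpha/2$, and thus a ball of radius $\gamma h_R^\alpha/4$. By (13), its inradius is at most $2\rho$. Hence $h_R\le c_1s$, and $F(s)\le\delta$ gives
$$
\sum_{R\cap\Omega_t\ne\emptyset}h_R\le\delta s. \tag{14}
$$
The set $\Omega_t$ is connected, and intersecting regions share a vertex. Every vertex of a region in (14) therefore satisfies
$$
|q_i|\le|q_0|+\delta s\le2\delta s,
$$
where we used $|q_0|^\alpha\le C\varepsilon^\nu$. In particular, $\Omega_t\subset\operatorname{int}\operatorname{dom}N$, and $\chi\le(2\delta)^\alpha\rho$ on $\Omega_t$.

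Let $\Omega$ be a translate of $\Omega_t$ that contains $\rho\mathbb B$. For small $\varepsilon$, we have $2\sqrt\varepsilon\le\delta$ and $\varepsilon\le\delta\rho$. Relations (10), (11), and (13) then give
$$
A\Omega\subseteq\lambda_\delta\Omega+o+\operatorname{im}B\qquad\text{for some }o. \tag{15}
$$

*Step 2: removal of small facets.* Each facet of $\Omega_t$ is defined by an affine piece of $N$ and lies in the corresponding region. Distinct facets correspond to distinct regions. Delete the inequalities whose regions have $h_R\le\rho$ from the description of $\Omega$, and call the resulting polyhedron $\Pi$. Since $F(\rho)\le\delta$, the deleted facets have total diameter at most $\delta\rho$. We claim that
$$
\Omega\subseteq\Pi\subseteq(1-\delta)^{-1}\Omega. \tag{16}
$$
Let $y\in\Pi$ have gauge $g>1$ with respect to $\Omega$. Since $\Pi$ contains $y$ and $\rho\mathbb B$, its interior contains the open ball of radius $(1-1/g)\rho$ about $y/g\in\partial\Omega$. Within this ball, $\partial\Omega$ is covered by deleted facets.

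As $n\ge2$, the boundary $\partial\Omega$ is connected. It contains a point at distance at least $2\rho$ from $y/g$. Hence the distance to $y/g$ takes every value in $[0,(1-1/g)\rho)$ on the deleted facets. Each facet contributes an interval no longer than its diameter. Thus $1-1/g\le\delta$, which proves (16).

By (15) and (16), $\Pi$ is a polytope that satisfies (4) with factor $\lambda_\delta/(1-\delta)\le\lambda$. It has at least $\underline m$ facets. Their regions have $h_R>s^\alpha$ by construction and $h_R<s$ by (14). $\diamond$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $(A,B)$ be stabilizable. Every certificate with drift at most $d_0+\varepsilon$ satisfies
$$
\mathsf r\ge\underline m\,\ell(\varepsilon)-C .
$$

**Proof.** Apply Lemma 3 and put $\tau_R=\log(1/h_R)$. Define $\psi(t)=e^t$ for $t\le\log c_1$ and $\psi(t)=0$ otherwise. Then
$$
F(e^{-\tau})=\sum_R\psi(\tau-\tau_R),\qquad\int_{\mathbb R}\psi=c_1 .
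$$
Set
$$
\tau_0=\max\Big\{1,\ \log\frac1{s_0},\ \frac{6\underline m\,c_1}{\delta\log\alpha}\Big\},\qquad\tau_1=\nu'\log\frac1\varepsilon .
$$
For every $\tau\in[\tau_0,\tau_1]$, we have
$$
\underline m\le\sum_R\Big(\mathbf 1\{\tau<\tau_R<\alpha\tau\}+\frac{\underline m}{\delta}\big(\psi(\tau-\tau_R)+\psi(\alpha\tau-\tau_R)\big)\Big). \tag{17}
$$
Indeed, either Lemma 4 applies with $s=e^{-\tau}$, or the terms involving $\psi$ already exceed $\underline m$.

Integrate (17) over $[\tau_0,\tau_1]$ with the weight $(1-\tau_0/\tau)/\tau$. The left side gives at least $\underline m(\log(\tau_1/\tau_0)-1)$. We show that each region contributes at most $\log\alpha$ to the right side.

Let $\bar\tau=\max\{\tau_R,\tau_0\}$. The indicator contributes at most $(1-\tau_0/\bar\tau)\log\alpha$. Furthermore,
$$
\int_{\tau_0}^\infty\psi(\tau-\tau_R)\frac{d\tau}{\tau}\le\frac{3c_1}{\bar\tau}.
$$
This is immediate if $\tau_R\le\tau_0$. Otherwise, splitting at $\tau_R/2$ bounds the integral by $e^{-\tau_R/2}+2c_1/\tau_R\le3c_1/\tau_R$. After the substitution $\tau'=\alpha\tau$, the same bound applies to the last term of (17). The contribution of $R$ is thus at most
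$$
\log\alpha-\frac1{\bar\tau}\Big(\tau_0\log\alpha-\frac{6\underline m\,c_1}\delta\Big)\le\log\alpha .
$$
Therefore $\mathsf r\log\alpha\ge\underline m(\log(\tau_1/\tau_0)-1)$, as claimed. $\diamond$

Theorems 1 and 2, together with Lemma 1, give the main result.

**Corollary 1.** Let Assumptions 1–3 hold, and suppose that $\underline m=\overline m=m$. This is the case with $m=n+1$ whenever $(A,B)$ is controllable.

1. The least number of regions of a certificate with drift at most $d_0+\varepsilon$ is
$$
m\log_\alpha\log(1/\varepsilon)+O(1).
$$
2. For all large $\mathsf r$, the infimum $d^\star(\mathsf r)$ of the drifts of certificates with at most $\mathsf r$ regions satisfies
$$
\exp\big(-C\alpha^{\mathsf r/m}\big)\le d^\star(\mathsf r)-d_0\le\exp\big(-c\,\alpha^{\mathsf r/m}\big).
$$
In particular, no certificate attains $d_0$.

### 3.3 Non-Stabilizable Linearizations

A system may be stabilizable through its nonlinear terms alone. For tracking costs, this does not suffice for doubly logarithmic template size.

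**Theorem 3.** Let Assumptions 1 and 2 hold with $p=0$, and suppose that $(A,B)$ is not stabilizable. Every certificate with drift at most $d_0+\varepsilon$ satisfies $\mathsf v\ge c\log(1/\varepsilon)$.

**Proof.** There are $\xi\in\mathbb C^n\setminus\{0\}$ and $\zeta=|\zeta|e^{\mathrm i\phi}$ with
$$
\xi^\top A=\zeta\xi^\top,\qquad\xi^\top B=0,\qquad|\zeta|\ge1 .
$$
If $\zeta$ is real, choose $\xi$ real and let $\theta$ range over $\{0,\pi\}$ modulo $2\pi$. Otherwise, let $\theta$ range over the circle. In both cases, the norms of the functionals $g_\theta(x)=\operatorname{Re}(e^{\mathrm i\theta}\xi^\top x)$ are bounded away from zero, and
$$
g_{\theta-\phi}(Ax+Bu)=|\zeta|g_\theta(x).
$$

Apply Lemma 3. Let $H_t(\theta)=\max_{\Omega_t}g_\theta$, and let $J_t(\theta)$ be the minimum of $\chi$ over the maximizers. Let $t_0=\sqrt\varepsilon$, and let $t_1<\dots<t_k$ be the vertex values of $N$ above $t_0$. Then $k\le\mathsf v$.

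Consider consecutive levels $t<t'$ and a maximizer $x\in\Omega_t$ that attains $J_t(\theta)$. We claim that some region $R$ contains both $x$ and a maximizer $x'$ on $\Omega_{t'}$. If $H_{t'}(\theta)=H_t(\theta)$, take $x'=x$.

Otherwise, take any maximizer $x'$. The part of the epigraph between heights $t$ and $t'$ has vertices only at these two heights. Hence $y\mapsto H_y(\theta)$ is affine and strictly increasing on $[t,t']$, which forces $N((x+x')/2)=(t+t')/2$. An affine piece that is active at this midpoint must be active at both $x$ and $x'$. This proves the claim, and it follows that
$$
J_{t'}(\theta)\le\chi(x')\le2^\alpha\big(J_t(\theta)+h_R^\alpha\big).
$$

By (11), the set $\Omega_{t+2\varepsilon}$ contains the ball of radius $\gamma h_R^\alpha/2$ about $b(x)$. Evaluating $g_{\theta-\phi}$ on this ball and using (10) and (13), we find
$$
c\,h_R^\alpha\le H_t(\theta-\phi)-|\zeta|H_t(\theta)+C\big(J_t(\theta)+\sqrt\varepsilon\big),
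$$
with constants independent of $\theta$. Combine the last two estimates and average over $\theta$. The average of $H_t$ is non-negative, since $H_t(\theta)+H_t(\theta+\pi)\ge0$. The terms involving $H_t$ therefore have non-positive average. Writing $\bar J_t$ for the average of $J_t$, we obtain
$$
\bar J_{t'}+\sqrt\varepsilon\le C_3\big(\bar J_t+\sqrt\varepsilon\big)
$$
for a constant $C_3>1$.

By (9), $\bar J_{t_0}\le C\varepsilon^{\nu/2}$. On the other hand, $\Omega_{t_k}=\operatorname{dom}N$ contains $\rho_0\mathbb B$, so its maximizers have norm at least $\rho_0$ and $\bar J_{t_k}\ge\rho_0^\alpha$. Hence $C_3^k\varepsilon^{\nu/2}\ge c$, which proves the theorem. $\diamond$

### 3.4 Certification Without Convexity

The next result shows that, for positive definite costs, a lower bound already follows from the regionwise error model. It involves no Lyapunov function.

**Theorem 4.** Let Assumptions 1 and 2 hold with $p=0$ and $k_0=0$. Let $D$ be a union of $\mathsf r$ compact convex regions with $\mathbb X_0\subseteq D\subseteq\mathbb X$. Let $\mu:D\to\mathbb U$ be continuous, and let $h_R$ be the diameter of its graph over $R$. Suppose that all solutions of
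$$
x_{k+1}\in\bigcup_{R\ni x_k}\big(f(x_k,\mu(x_k))+\gamma h_R^\alpha\mathbb B\big) \tag{18}
$$
starting in $D$ remain in $D$ and have long-run average cost at most $d_0+\varepsilon$. Then
$$
\mathsf r\ge(n+1)\ell(\varepsilon)-C .
$$

**Proof.** Put $q(x)=(x,\mu(x))$ and $\eta=c_0(2\varepsilon)^\nu$. The cost bound provides a point $x^\circ\in D$ with $|q(x^\circ)|\le\eta$. It also implies $|q(x)|\le\eta$ at every steady state of (18).

Let $q_R^-$ and $q_R^+$ be the minimum and maximum of $|q|$ on $R$. Then $h_R/2\le q_R^+\le q_R^-+h_R$. Since $|x-f(q(x))|\le C|q(x)|$, there is $c_2>0$ such that every $x\in R$ with $|q(x)|\le c_2h_R^\alpha$ is a steady state. As diameters are bounded, we may also require $c_2h_R^\alpha\le h_R/2$.

If $c_2h_R^\alpha\ge q_R^-$, then $|q|$ takes the value $c_2h_R^\alpha$ on $R$, so this value is at most $\eta$. In all cases, $c_2h_R^\alpha\le\max\{q_R^-,\eta\}$. Hence there is $C_4\ge1$ with
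$$
q_R^+\le C_4\max\{q_R^-,\eta\}^{1/\alpha}. \tag{19}
$$

Set $\eta_0=\eta$ and $\eta_{j+1}=2C_4\eta_j^{1/\alpha}$. Then $\log(1/\eta_j)\ge\alpha^{-j}\log(1/\eta)-C$. The sequence thus increases and stays below $\min\{1,\rho_0\}$ for $\ell(\varepsilon)-O(1)$ steps.

For each such $j\ge1$, consider the regions on which $|q|$ takes the value $\eta_j$. By (19), they satisfy $\eta_{j-1}<q_R^-\le\eta_j$. These families are therefore disjoint, and none of their regions contains $x^\circ$.

By continuity, every ray from $x^\circ$ meets each family. Each region in a family lies in an open half-space with $x^\circ$ on its boundary, and any $n$ such half-spaces miss some ray. Each family consequently has at least $n+1$ members. $\diamond$

If, in addition, Assumption 3 holds and $(A,B)$ is controllable, this bound is attained up to an additive constant. Apply Theorem 1 with $2\gamma$ in place of $\gamma$, and interpolate the vertex inputs on a triangulation of the regions. One half of the error radius covers the interpolation error, and the other half covers the ball in (18). In this setting, convexity and configuration constraints together cost only a bounded number of regions.

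## 4. Case Study

We consider the oscillator of Villanueva et al. (2025) with $\mathbb W=\{0\}$. The map $f$ is one classical fourth-order Runge–Kutta step of length $\tau=0.05$ for
$$
\dot x_1=x_2,\qquad\dot x_2=-x_1-\tfrac12x_2(1-x_1^2)+x_1u .
$$
The remaining data are $L=\frac\tau2(x_2^2+u^2)$, $\mathbb X=3\mathbb B$, and $\mathbb U=[-2,2]$. Assumption 1 holds with $\alpha=\beta=2$ and $\sigma=0$, and $d_0=0$.

To verify Assumption 2, let $x=(x_1,0)$ and $u=0$. On $[-3.3,3.3]\times[-0.3,0.3]$, the vector field is $7$-Lipschitz in the maximum norm. The first Runge–Kutta stage is $(0,-x_1)$. By induction, all stages are evaluated in this box, have norm at most $1.6|x_1|$, and differ from the first by at most $0.56|x_1|$. Hence
$$
|f_2((x_1,0),0)|\ge0.44\,\tau|x_1| .
$$
Lipschitz continuity now gives $|x_1|\le C(|x_2|+|u|+|f_2(x,u)|)$ on $\mathbb X\times\mathbb U$. Thus Assumption 2 holds with $p=0$, $k_0=1$, and $\nu=1/2$.

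Since $f(0,u)=0$ for all $u$, we have $B=0$. The eigenvalues of $A$ are $\zeta$ and its conjugate, where
$$
\zeta=\sum_{j=0}^4\frac1{j!}\Big(\tau\,\frac{-1+\mathrm i\sqrt{15}}4\Big)^j\approx0.986421+0.047792\,\mathrm i .
$$
Every eigenvalue $\omega$ of a stochastic $k\times k$ matrix, $k\ge3$, satisfies
$$
\operatorname{Re}\omega+|\operatorname{Im}\omega|\tan(\pi/k)\le1
$$
(Dmitriev and Dynkin, 1946; see also Kellogg and Stephens, 1978).

Suppose a $k$-gon satisfies (4). Express the images of its vertices under $x\mapsto(Ax-o)/\lambda$ as convex combinations of its vertices. The weights form a stochastic matrix. This matrix has the eigenvalue $\zeta/\lambda$: an eigenvector is obtained by applying a left eigenvector of $A$ to the vertices, measured from the fixed point of the affine map. Since
$$
\operatorname{Re}\zeta+\operatorname{Im}\zeta\,\tan(\pi/11)>1.0004,
$$
we conclude that $m(1.0001)\ge12$. Conversely, $0<\arg\zeta<\pi/6$ and
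$$
\operatorname{Re}\zeta+\operatorname{Im}\zeta\,\tan(\pi/12)<0.9993 .
$$
Thus $\zeta$ lies in the interior of the convex hull of the twelfth roots of unity. By symmetry, this polygon is contractive under multiplication by $\zeta$. Hence $\underline m=\overline m=12$.

On any fixed neighborhood $\mathbb X_0$ of the origin, certifying the drift $\varepsilon$ therefore requires at least
$$
12\log_2\log(1/\varepsilon)-C
$$
regions. By Remark 1 and Theorem 1, this is sharp up to an additive constant on every sufficiently small fixed neighborhood. If the term $x_1u$ is replaced by $u$, the linearization becomes controllable and the constant drops from $12$ to $3$.

## 5. Conclusion

This paper has quantified the trade-off between template size and certified ergodic performance at an optimal steady state. Under Assumptions 1–3, the best certified drift converges doubly exponentially in the number of regions. When $\underline m=\overline m$, the number of regions is determined up to an additive constant by the smallest contractive polytope of the linearization.

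The additive constant depends on the system and the domain, and it may be large. The leading constant remains open when $\underline m<\overline m$. The sharp rate also remains open when the worst-case regime is not a steady state of the kind considered here. In particular, we do not determine it for the oscillator with a fixed box of disturbances.
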